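# A minimax theorem for the difference of convex algorithm on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast the difference of convex algorithm (DCA) can be when the decomposition is chosen as well as possible for each objective. The objectives are smooth, their Hessian is bounded below by $-G$ for an arbitrary reference metric $G$, and their initial sublevel set lies in a ball of radius $R$. On every Hadamard manifold of dimension at least three, the worst-case constant in the $O(1/N)$ bound for the squared gradient norm lies, as $N\to\infty$, between $\chi(R^-)$ and $\chi(R)+1$. Here $\chi(R)$ is the least condition number, relative to $G$, of a convex function on the ball. For nonsmooth decompositions, the worst case includes the choice of subgradients. The theorem allows different geometries to be compared over all decompositions. The Riemannian DCA can beat the Euclidean one by a factor exponential in the dimension, while on positive definite matrices it can lose by a factor proportional to $R$. For every $G$ and $R$, some flat metric brings $\chi(R)$ arbitrarily close to one.

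**Keywords.** DC programming, DCA, optimal decomposition, complexity lower bounds, Hadamard manifolds

**AMS subject classification.** 90C26, 90C60, 53C20

## 1 Introduction

This paper concerns the DC problem

$$\operatorname*{argmin}_{p\in\mathcal M} f(p),\qquad f=g-h, \tag{1}$$

where $\mathcal M$ is a Hadamard manifold and $g,h$ are geodesically convex. The DCA of Pham Dinh and Souad [21] linearizes $h$ at the current iterate and minimizes the resulting majorant of $f$. Bergmann, Ferreira, Santos and Souza [4] extended it to Hadamard manifolds and proved that its cluster points are critical. Their examples, on positive definite matrices and on the Rosenbrock function, suggest that a well chosen metric can make the method much faster.

A user therefore makes two choices: the metric, which fixes the meaning of convexity, and the decomposition. How to choose the latter is a basic question of DC programming [16], and undominated decompositions are studied in [2,5]. The two choices are linked. To show that one geometry is better than another, one needs a lower bound for *every* decomposition in the second geometry, including those built with full knowledge of $f$.

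In Euclidean space, rates and matching examples for a given decomposition appear in [1,11,22]. The dependence on the decomposition is interpreted through Bregman divergences in [8] and through Hessian metrics in [20]. On manifolds, step lengths are estimated in [4], and in [9] for a variant based on Busemann functions. A proximal variant is analyzed in [24]. Separately, it is known that strongly convex functions on large negatively curved balls are ill conditioned [7,13,17]. This does not by itself give a lower bound for the DCA, since a decomposition needs to behave well only along one trajectory.

Our aim is to identify the performance of the DCA under the best decomposition. Let $G$ be a second Riemannian metric, used to measure gradients and nonconvexity. Let $\chi(R)$ be the infimum of all $\Lambda$ such that some function $u$ satisfies $G\preceq\operatorname{Hess}u\preceq\Lambda G$ on the ball of radius $R$ around the initial point. Consider smooth $f$ with $\operatorname{Hess}f\succeq-G$ whose initial sublevel set lies in that ball. If $\dim\mathcal M\ge3$, Theorem 5.4 states that, as $N\to\infty$,

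$$\chi(R^-)-o(1)\ \le\ \sup_f\ \inf_{f=g-h}\ \sup_{\text{runs}}\ \frac{N\min_{k\le N}|df(p_k)|_G^2}{f(p_0)-\inf f}\ \le\ \chi(R)+1+o(1).$$

No symmetry or curvature pinching is assumed. The upper bound uses the same $h$ for all $f$, so tailoring the decomposition gains almost nothing in the worst case. The hard objectives depend on $N$. We draw four consequences, all for large $N$.

* On hyperbolic spaces and on positive definite matrices, with $G$ a multiple of the given metric and least curvature $-\kappa$, the optimal constant is $\sqrt\kappa R\coth(\sqrt\kappa R)$ up to an additive one. Hence no choice of decompositions gives a constant independent of $R$.
* On the hard objectives for positive definite matrices, the *Euclidean* DCA has constant at most $6$.
* For an $n$-dimensional version of the Rosenbrock metric of [4], $n\ge3$, there are objectives on which the Riemannian DCA has constant at most $4$, while the Euclidean DCA has constant at least $2^{n-2}/\sqrt n$ for every decomposition.
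* For every $G$ and $R$, a suitable flat metric has constant at most $2+\delta$, with $\delta>0$ arbitrary.

Section 2 fixes notation. Section 3 describes $\chi$ by a dual object, a polygon along which every sufficiently convex function must increase its slope by a prescribed amount. Section 4 recalls the algorithm, and Section 5 proves the main theorem. Section 6 contains the examples, Section 7 treats flat metrics, and Section 8 concludes.

## 2 Preliminaries

We refer to [6,23] for background. Throughout, $\mathcal M$ is a Hadamard manifold of dimension $n$ with metric $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and distance $d$. Geodesics, convexity, gradients and Hessians refer to this metric. We fix $o\in\mathcal M$ and write $B_r$ for the open ball of radius $r$ around $o$. We also fix a smooth Riemannian metric $G$, with norm $|\cdot|_G$ on vectors and covectors. The usual setting is $G=L\langle\cdot,\cdot\rangle$, in which $|df|_G^2=\|\operatorname{grad}f\|^2/L$.

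A convex function $h$ on a ball is locally Lipschitz. At each point $p$ it has a subgradient $X\in\partial h(p)$, that is,

$$h(q)\ge h(p)+\langle X,\exp_p^{-1}q\rangle\quad\text{for all }q. \tag{2}$$

In particular, if $h$ is convex on $B_R$ and $|h|\le S$ on $B_b$, then (2) at $o$ gives $h\ge-(1+2R/b)S$ on $B_R$. A locally bounded sequence of convex functions has a locally uniformly convergent subsequence.

A function $\lambda$ on a ball is *affine* if $\operatorname{Hess}\lambda=0$. It then satisfies (2) with equality, so affine functions form a finite-dimensional space.

Let $P_{pq}$ denote parallel transport from $p$ to $q$. By the Jacobi equation, uniformly on compact sets,

$$\operatorname{grad}_q\langle X,\exp_p^{-1}q\rangle=P_{pq}X+O\big(d(p,q)^2\|X\|\big). \tag{3}$$

**Definition 2.1.** A *segment* is a geodesic $\gamma:[0,\ell]\to\mathcal M$ parametrized so that $\max|\gamma'|_G=1$. Its *size* is $\ell(\gamma)=\ell$. The *increment* of a convex function along a geodesic $\gamma:[0,\ell]\to\mathcal M$ is

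$$I(h,\gamma)=(h\circ\gamma)'(\ell^-)-(h\circ\gamma)'(0^+)\ge0 .$$

A convex function $h$ on a ball is *$G$-convex with defect $\eta$* if

$$I(h,\gamma)\ge\int_0^\ell|\gamma'|_G^2\,dt-\eta$$

for every segment in that ball. If $\eta=0$, we call $h$ *$G$-convex*.

By rescaling, the last inequality then holds for all geodesics with $|\gamma'|_G\le1$. The increment is linear in $h$, vanishes on affine functions, and is unchanged when $\gamma$ is reversed. Two segments are *$\eta$-close* if their corresponding endpoints are at distance less than $\eta$.

**Lemma 2.2.** Let convex functions $h_j$ converge locally uniformly to $h$ on a ball.

1. If segments $\gamma_j$ converge to a segment $\gamma$ in the ball, then $I(h,\gamma)\le\liminf_j I(h_j,\gamma_j)$.
2. If $h_j$ is $G$-convex with defect $\eta_j\to0$, then $h$ is $G$-convex.

*Proof.* With $H=h\circ\gamma$, the increment is the supremum over $t\in(0,\frac12)$ of

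$$\frac{H(\ell)-H(\ell-t\ell)-H(t\ell)+H(0)}{t\ell}.$$

Each quotient is continuous in $(h,\gamma)$, which proves item 1. The one-sided derivatives of $h_j\circ\gamma$ converge to $H'$ wherever $H'$ exists. Hence $H'(t)-H'(s)\ge\int_s^t|\gamma'|_G^2$ for almost all $s<t$, and item 2 follows. ∎

**Definition 2.3.** The *condition number* of the ball of radius $R$ is

$$\chi(R)=\inf\{\Lambda:\ G\preceq\operatorname{Hess}u\preceq\Lambda G\text{ on }\overline{B_R}\text{ for some }u\in C^\infty(\mathcal M)\}.$$

It is finite because $d(o,\cdot)^2$ is strongly convex, and it is nondecreasing. We write $\chi(R^-)=\sup_{r<R}\chi(r)$. This equals $\chi(R)$ for all but countably many $R$.

**Lemma 2.4.** Let $r<b$. If $h$ is $G$-convex on $B_b$ and $I(h,\gamma)\le\Lambda\ell(\gamma)$ for all segments in $B_b$, then $\chi(r)\le\Lambda$.

*Proof.* Apply the hypotheses to short pieces of a geodesic $\gamma$. They show that $(h\circ\gamma)'$ is Lipschitz and that $|\gamma'|_G^2\le(h\circ\gamma)''\le\Lambda|\gamma'|_G^2$ almost everywhere. The two sides of (2) therefore differ by $O(d(p,q)^2)$, so $h$ is locally $C^{1,1}$. Taylor expansion at the points where $dh$ is differentiable gives $G\preceq\operatorname{Hess}h\preceq\Lambda G$ almost everywhere.

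Now mollify $h$ in normal coordinates at $o$. We have $\operatorname{Hess}h=\partial^2h-\Gamma\,\partial h$, and both the Christoffel symbols $\Gamma$ and $\partial h$ are continuous. The mollified functions thus satisfy the same bounds on $\overline{B_r}$ up to an error tending to zero. Multiplying by a cutoff and by a constant tending to one proves the claim. ∎

## 3 Duality for the condition number

In this section we show that a lower bound on $\chi$ can be certified by finitely many segments. The first step is to control a convex function by finitely many increments.

**Lemma 3.1.** Let $0<a<b<R$. There are segments $\gamma_1,\dots,\gamma_J$ in $B_R$, all starting in $B_a$, and constants $\eta,C>0$ with the following property. If $h$ is convex on $B_R$ and each $\sigma_i$ is a segment in $B_R$ that is $\eta$-close to $\gamma_i$, then some affine function $\lambda$ on $B_R$ satisfies

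$$\sup_{B_b}|h-\lambda|\le C\sum_{i=1}^J I(h,\sigma_i).$$

*Proof.* Let $(\gamma_i)$ be dense among the segments in $B_R$ that start in $B_a$, and suppose that the statement fails. Subtract a best affine approximation and rescale. For each $j$ we obtain a convex $h_j$, and segments $\sigma_{ij}$ that are $1/j$-close to $\gamma_i$ for $i\le j$, such that

$$\sup_{B_b}|h_j|=\min_\lambda\sup_{B_b}|h_j-\lambda|=1,\qquad I(h_j,\sigma_{ij})\le1/j. \tag{4}$$

Fix $i$. Along $\sigma_{ij}$, the function $h_j$ is bounded by one on an initial interval of fixed length, and its slope varies by at most $1/j$. Its value at the endpoint $q_{ij}$ is therefore bounded in $j$.

Let $K\subset B_R$ be compact. The endpoints of the $\gamma_i$ are dense in $B_R$. By compactness of the unit tangent bundle over $K$, there are $i_0$ and $c>0$ such that, for large $j$,

$$\max_{i\le i_0}\langle X,\exp_p^{-1}q_{ij}\rangle\ge c\|X\|\qquad\text{for all }p\in K,\ X\in T_p\mathcal M .$$

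The $h_j$ are uniformly bounded below on $B_R$, so (2) bounds their subgradients on $K$. A subsequence thus converges locally uniformly on $B_R$ to a convex function $h$. By Lemma 2.2, $h$ is affine along every segment starting in $B_a$.

In particular, both $h$ and $-h$ are convex on $B_a$. Their subgradients at $o$ must be opposite, so $h=h(o)+\langle X,\exp_o^{-1}\cdot\rangle$ on $B_a$ for some $X$. This identity extends to $B_R$ along rays from $o$, and hence $h$ is smooth. At each point, the quadratic form $\operatorname{Hess}h$ vanishes on the open set of directions that point to $B_a$. Therefore $h$ is affine, contradicting (4). ∎

A *polygon* is a finite chain of segments, called its edges, which may repeat. Its size is the sum of their sizes.

**Theorem 3.2.** Let $0<r<a<b<R$ and $0<\Lambda<\chi(r)$. There is a polygon in $B_R$ starting at $o$, of some size $\ell$, each of whose edges $e$ has an endpoint in $B_a$, and there are $\eta,C>0$, such that the following holds. Let $h$ be convex on $B_R$, let each $\sigma_e$ be a segment that is $\eta$-close to $e$, and put $\mathcal I=\sum_eI(h,\sigma_e)$. Then:

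1. some affine function $\lambda$ on $B_R$ satisfies $\sup_{B_b}|h-\lambda|\le C\mathcal I$;
2. if $h$ is $G$-convex with defect $\eta$, then $\mathcal I\ge\Lambda(\ell+3)$.

*Proof.* Fix $\Lambda'\in(\Lambda,\chi(r))$. We first claim that there are segments $\gamma_1,\dots,\gamma_J$ in $B_a$ such that every $G$-convex $h$ on $B_a$ satisfies $I(h,\gamma_i)>\Lambda'\ell(\gamma_i)$ for some $i$.

To see this, take $b'\in(r,a)$. Let $(\gamma_i)$ be a dense sequence of segments in $B_a$ that begins with the family of Lemma 3.1 for the radii $r<b'<a$. If the claim fails, there are $G$-convex $h_j$ with $I(h_j,\gamma_i)\le\Lambda'\ell(\gamma_i)$ for $i\le j$. After subtraction of affine functions they are bounded on $B_{b'}$. By Lemma 2.2, a limit satisfies the hypotheses of Lemma 2.4 with $\Lambda'$. This gives $\chi(r)\le\Lambda'$, a contradiction.

As $h$ ranges over the $G$-convex functions on $B_a$, the vectors $\big(I(h,\gamma_i)-\Lambda'\ell(\gamma_i)\big)_{i\le J}$ form a convex set that misses the open negative orthant. Separation gives weights $w_i\ge0$ such that

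$$\sum_iw_i\ell(\gamma_i)=1,\qquad\sum_iw_iI(h,\gamma_i)\ge\Lambda'\quad\text{for all such }h. \tag{5}$$

For a large number $K$, form a polygon that traverses each $\gamma_i$ exactly $\lceil Kw_i\rceil$ times, in alternating directions. Let it also run out and back along each segment of Lemma 3.1 for the radii $a<b<R$. Join $o$ and these pieces by segments in $B_a$. The size is $\ell=K+O(1)$, so we can fix $K$ with $\Lambda'K>\Lambda(\ell+3)$.

Item 1 holds for small $\eta$ by Lemma 3.1. Suppose that item 2 fails for functions $h_j$ and tolerances $\eta_j\to0$. By item 1, the $h_j$ are bounded on $B_b$ after subtraction of affine functions. By Lemma 2.2, a limit is $G$-convex, and its increments along the edges in $B_a$ sum to at most $\Lambda(\ell+3)$. By (5), that sum is at least $\Lambda'K$, which is a contradiction. ∎

## 4 DCA on Hadamard manifolds

Let $\mathcal F(R)$ be the set of $f\in C^\infty(\mathcal M)$ satisfying:

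**A1)** $\operatorname{Hess}f\succeq-G$ on $\mathcal M$;

**A2)** $\{f\le f(o)\}\subset B_R$ and $\Delta_f:=f(o)-\inf f>0$.

A *decomposition* of $f$ is any pair of convex functions $g,h:\mathcal M\to\mathbb R$ with $f=g-h$. We study Algorithm 2 of [4], without its stopping test.

**Algorithm 1 (DCA).** Set $p_0=o$. For $k=0,1,\dots$, choose $X_k\in\partial h(p_k)$, put $h_k=h(p_k)+\langle X_k,\exp_{p_k}^{-1}\cdot\rangle$, and choose

$$p_{k+1}\in\operatorname*{argmin}_{\mathcal M}\,(g-h_k).$$

A *run* is a sequence of such choices.

**Proposition 4.1.** For every decomposition of $f\in\mathcal F(R)$, Algorithm 1 is well defined, and

$$f(p_k)-f(p_{k+1})\ge(h-h_k)(p_{k+1})\ge0. \tag{6}$$

Moreover, the choice

$$X_{k+1}=\operatorname{grad}h_k(p_{k+1})-\operatorname{grad}f(p_{k+1}) \tag{7}$$

is always admissible. It is the only choice if $h$ is differentiable.

*Proof.* The continuous function $g-h_k=f+(h-h_k)$ majorizes $f$ and agrees with it at $p_k$. By A2 and induction it attains its minimum, and (6) follows. Its directional derivatives at $p_{k+1}$ are nonnegative. Since $f-h_k$ is smooth and $h$ is convex, this means that the vector in (7) belongs to $\partial h(p_{k+1})$. ∎

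**Definition 4.2.** The worst-case constant of the DCA under the best decomposition is

$$E_N(R)=\sup_{f\in\mathcal F(R)}\ \inf_{f=g-h}\ \sup_{\text{runs}}\ \frac N{\Delta_f}\min_{0\le k\le N}|df(p_k)|_G^2 .$$

The decomposition may depend on $f$, $o$ and $N$ in any way. No bound is imposed on its size or regularity.

## 5 Complexity analysis of DCA

We begin with the upper bound, which holds in every dimension.

**Proposition 5.1.** Let $\Lambda>\chi(R)$. There are a smooth strongly convex function $h$ and a constant $C$ with the following property. For every $f\in\mathcal F(R)$, the function $g=f+h$ is strongly convex, and every run satisfies

$$\min_{k\le N}|df(p_k)|_G^2\le\big(\Lambda+1+CN^{-1/2}\big)\frac{\Delta_f}{N-1},\qquad N\ge2 .$$

*Proof.* Choose $u$ with $G\prec\operatorname{Hess}u\preceq\Lambda G$ on $\overline{B_R}$. For some $\sigma,t>0$ we have $\operatorname{Hess}u\succeq G+\sigma\langle\cdot,\cdot\rangle$ on $B_{R+t}$. Let $h=u+\psi(d_o)$, where $d_o=d(o,\cdot)$ and $\psi$ is smooth, convex and zero on $[0,R]$. Hessian comparison gives

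$$\operatorname{Hess}\psi(d_o)\succeq\min\{\psi''(d_o),\psi'(d_o)/d_o\}\,\langle\cdot,\cdot\rangle .$$

If $\psi'$ and $\psi''$ are large enough on $[R+t,\infty)$, then $\operatorname{Hess}h\succeq G+\sigma\langle\cdot,\cdot\rangle$ everywhere. Both $h$ and $f+h$ are then strongly convex.

The constants below do not depend on $f$. Consider one step. Let $\tau=d(p_k,p_{k+1})$, $v=-\exp^{-1}_{p_{k+1}}p_k$, $H=\operatorname{Hess}h(p_{k+1})$ and $D=f(p_k)-f(p_{k+1})$. By (3) and (7),

$$df(p_{k+1})=-H(v,\cdot)+O(\tau^2).$$

Taylor's formula at $p_{k+1}$ and A1 then give

$$D\ge H(v,v)-\tfrac12|v|_G^2-O(\tau^3).$$

Each eigenvalue $x$ of $H$ relative to $G$ lies in $[1,\Lambda]$, and so $x^2\le(x+1)(x-\frac12)\le(\Lambda+1)(x-\frac12)$. Also, (6) gives $D\ge\sigma\tau^2/2$. Consequently,

$$|df(p_{k+1})|_G^2\le(\Lambda+1)D+O(D^{3/2}). \tag{8}$$

Finally, $df(p_1)$ is bounded by (7), so A1 and A2 give $f(p_1)-\inf f\le C'$. One of the steps $k=1,\dots,N-1$ therefore has $D\le\min\{\Delta_f,C'\}/(N-1)$. Apply (8) to that step. ∎

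The hard objective will be a thin valley following the polygon of Theorem 3.2, together with a fine ripple. The ripple forces $h$ to be almost $G$-convex in every decomposition. We write $x_-=\max\{-x,0\}$.

**Lemma 5.2.** Given $\delta,\theta>0$, there is a smooth $W$ supported in $B_{R+1}$ with $|W|\le\theta$, $|dW|_G\le\theta$ and $\operatorname{Hess}W\succeq-G$, such that every segment $\gamma$ in $B_R$ satisfies

$$\int_0^{\ell(\gamma)}\big((W\circ\gamma)''\big)_-\,dt\ge(1-\delta)\int_0^{\ell(\gamma)}|\gamma'|_G^2\,dt-\theta .$$

*Proof.* By Nash's embedding theorem [19], $G=\sum_{j=1}^Jdu_j^2$ for some smooth functions $u_j$. Given $\nu\in(0,1)$, choose a smooth $1$-periodic function $\varpi$ with $-1\le\varpi''\le2/\nu$ and with $\varpi''=-1$ outside $[0,\nu]+\mathbb Z$. Let $\xi$ be a cutoff with values in $[0,1]$, equal to one on $B_R$ and supported in $B_{R+1}$. Put

$$W=(1-\nu)\,\omega^{-2}\,\xi\sum_j\varpi(\omega u_j).$$

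As $\omega\to\infty$, $W$ tends to zero in $C^1$ and

$$\operatorname{Hess}W=(1-\nu)\,\xi\sum_j\varpi''(\omega u_j)\,du_j^2+O(1/\omega).$$

This gives the three pointwise bounds for large $\omega$.

Let $z_j=u_j\circ\gamma$. Call $t$ *bad* if, for some $j$, both $|z_j'(t)|\ge\nu$ and $\omega z_j(t)\in[0,\nu]+\mathbb Z$. At all other times,

$$\sum_j\varpi''(\omega z_j)\,(z_j')^2\le-|\gamma'|_G^2+3J\nu .$$

Both $\ell(\gamma)$ and $z_j''$ are bounded uniformly in $\gamma$. We can thus divide $[0,\ell(\gamma)]$ into intervals on which each $z_j'$ varies by at most $\nu/2$, their number being bounded independently of $\gamma$ and $\omega$. If $|z_j'|\ge\nu$ somewhere in such an interval, then $z_j$ is monotone there and $\max|z_j'|\le2\min|z_j'|$. The bad times therefore have measure at most $2J\nu\,\ell(\gamma)+O(1/\omega)$.

The integral in the statement is thus at least $\int|\gamma'|_G^2-6J\nu\,\ell(\gamma)-O(1/\omega)$. The two metrics are comparable on $B_R$, so $\ell(\gamma)\le C\int|\gamma'|_G^2$. Choose $\nu$ small and then $\omega$ large. ∎

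We can now prove the lower bound. Its mechanism is that, on a straight part of a valley of slope $\varepsilon$, rule (7) changes the slope of $h$ by at most about $\varepsilon$ per iteration.

**Proposition 5.3.** Let $n\ge3$ and $0<\Lambda_0<\chi(R^-)$. For every sufficiently large $N$ there is $f_N\in\mathcal F(R)$ such that, for every decomposition and every run obeying (7),

$$\min_{k\le N}|df_N(p_k)|_G^2\ge\Lambda_0\,\frac{\Delta_{f_N}}N .$$

Moreover, $f_N$ is supported in $B_{R+1}$ and $\sup|df_N|_G=O(N^{-1/2})$.

*Proof.* Choose $r<a<b<R$, $0<\Lambda<\chi(r)$ and $\delta\in(0,\frac18)$ with $(1-\delta)^2(1-4\delta)\Lambda\ge\Lambda_0$. Take the polygon, its size $\ell$, and $\eta<(b-a)/2$ from Theorem 3.2. Set

$$\varepsilon=(1-4\delta)\Lambda(\ell+3)/N. \tag{9}$$

All constants below are independent of $N$, of the decomposition and of the run.

*Step 1: the curve.* Perturb the vertices after $o$, one at a time, so that the polygon has no self-intersection. At each stage the forbidden positions lie in the geodesic cone from the current vertex over the earlier edges. This cone has measure zero because $n\ge3$.

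Round the corners and prolong both ends slightly. We obtain a smooth embedded curve $c:[-s_0,\ell'+s_0]\to B_R$ with

$$c(0)=o,\qquad|c'|_G\le1+\delta,\qquad\ell'\le\ell+1,\qquad0<s_0<1.$$

To the edges $e$ correspond disjoint intervals $[s_e,t_e]\subset(0,\ell')$. The curve is a geodesic near each of them, and $c|_{[s_e,t_e]}$ is a segment that is $\eta/2$-close to $e$. On a tubular neighborhood of $c$, let $\rho$ be the distance to $c$ and let $s$ be the parameter of the nearest point.

*Step 2: the objective.* Choose a smooth function $\beta$ with compact support in $(-s_0,\ell'+s_0)$ such that

$$0\le\beta\le\ell'+2,\qquad\beta(s)=1+s\ \text{ on }[-s_0/2,\ell'],\qquad\beta(s)\le1-s_0/2\ \text{ for }s\le-s_0/2 .$$

Choose a smooth $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0)=1$, $\varphi'<0$ on $[0,1)$ and $\varphi=0$ on $[1,\infty)$. Define

$$V=-\varepsilon\,\beta(s)\,\varphi(\mu\rho^2/\varepsilon),$$

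extended by zero. On its support $\rho\le\sqrt{\varepsilon/\mu}$. Differentiation gives $\|\operatorname{Hess}V\|\le C\mu+O(\sqrt\varepsilon)$, with $C$ independent of $\mu$. Fix $\mu>0$ so that $-\delta G\preceq\operatorname{Hess}V\preceq\delta G$ for large $N$. Note that $|dV|_G=O(\sqrt\varepsilon)$.

Let $f=f_N=V+(1-\delta)W$, where $W$ comes from Lemma 5.2 with $\theta=\varepsilon^2$. Then A1 holds. On $\{f\le f(o)\}$ we have $\beta\varphi\ge1-2\varepsilon$, and hence $\rho=O(\sqrt\varepsilon)$ and $s>-s_0/2$. Thus A2 holds, with $\Delta_f\le\varepsilon(\ell+3)$. Furthermore,

$$|df(p)|_G\ge(1-\delta)\varepsilon\qquad\text{if }f(p)\le f(o)\text{ and }s(p)\le\ell'. \tag{10}$$

Indeed, if $\rho\le\varepsilon^{3/4}$, the derivative of $V$ in $s$ at constant $\rho$ is $-\varepsilon(1-o(1))$, along a vector of $G$-norm at most $1+\delta+o(1)$. If $\rho>\varepsilon^{3/4}$, the radial derivative $2\mu\beta|\varphi'|\rho$ is at least a constant times $\varepsilon^{3/4}$, because $\beta$ and $\varphi$ are bounded away from zero.

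*Step 3: forced convexity.* Let $f=g-h$ be any decomposition. Along a geodesic, the measure $(h\circ\gamma)''$ dominates both $0$ and $-(f\circ\gamma)''\,dt$. Lemma 5.2 therefore gives, for every geodesic in $B_R$ with $|\gamma'|_G\le1$,

$$I(h,\gamma)\ge(1-3\delta)\int|\gamma'|_G^2\,dt-\varepsilon^2 . \tag{11}$$

Let $\tau_k=d(p_k,p_{k+1})$, and apply (11) to the first half of the segment from $p_k$ to $p_{k+1}$. Convexity yields $(h-h_k)(p_{k+1})\ge c_1\tau_k^2-C\varepsilon^2\tau_k$ with $c_1>0$. Summing (6) and using $N=O(1/\varepsilon)$, we obtain

$$\sum_{k<N}\tau_k^2=O(\varepsilon),\qquad\sum_{k<N}\tau_k=O(1). \tag{12}$$

*Step 4: crossing an edge.* Suppose that $s(p_k)>\ell'$ for some $k\le N$. We shall derive a contradiction.

For each edge, let $k_e^+$ be the first index with $s(p_k)\ge t_e$. Let $k_e^-$ be the last earlier index with $s(p_k)\le s_e$, and put $N_e=k_e^+-k_e^-$. All steps have length $O(\sqrt\varepsilon)$. Hence the steps between these two indices lie within $O(\sqrt\varepsilon)$ of $c([s_e,t_e])$, and $\sum_eN_e\le N$.

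The segment $\sigma_e$ from $p_{k_e^-}$ to $p_{k_e^+}$ is $\eta$-close to $e$. Put $\mathcal I=\sum_eI(h,\sigma_e)$. By (11), item 2 of Theorem 3.2 applies to $h/(1-3\delta)$ and gives

$$\mathcal I\ge(1-3\delta)\Lambda(\ell+3). \tag{13}$$

Take $\lambda$ from item 1, and replace $h$ by $h-\lambda$ on $B_R$ and $X_k$ by $X_k-\operatorname{grad}\lambda(p_k)$. This preserves the increments and rule (7). We may therefore assume that

$$|h|\le C\mathcal I\ \text{ on }B_b,\qquad h\ge-C\mathcal I\ \text{ on }B_R. \tag{14}$$

Fix an edge. Near $c([s_e,t_e])$, let $T$ be the constant multiple of $\operatorname{grad}s$ that equals $c'$ on the curve. Christoffel symbols in Fermi coordinates vanish along a geodesic, and $s$ is constant along the normal geodesics. Hence

$$\nabla T=O(\rho),\qquad ds(T)=1+O(\rho),\qquad d(\rho^2)(T)=0 .$$

In particular, $|df(T)|\le\varepsilon(1+O(\sqrt\varepsilon))$ at the iterates under consideration.

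For $k_e^-\le k\le k_e^+$, put $\alpha_k=\langle X_k,T(p_k)\rangle$, and let $S$ be the largest $\|X_k\|$ in this range. By (3) and (7),

$$|\alpha_{k+1}-\alpha_k|\le\varepsilon(1+O(\sqrt\varepsilon))+CS(\tau_k^2+\sqrt\varepsilon\,\tau_k).$$

By (12), any two indices $j,k$ in the range satisfy

$$|\alpha_j-\alpha_k|\le\varepsilon N_e+O(\sqrt\varepsilon)(1+S). \tag{15}$$

*Step 5: the size of the subgradients.* One endpoint $y$ of $c|_{[s_e,t_e]}$ is the center of a ball of radius $(b-a)/2$ contained in $B_b$. The image of this ball under $\exp_{p_k}^{-1}$ contains a ball of a fixed radius $c_2>0$ around $\exp_{p_k}^{-1}y$. Thus (2) and (14) imply

$$c_2\|X_k\|+\langle X_k,\exp_{p_k}^{-1}y\rangle\le C\mathcal I .$$

Since $\exp_{p_k}^{-1}y=(s(y)-s(p_k))\,T(p_k)+O(\sqrt\varepsilon)$, it follows that $\|X_k\|\le C(\mathcal I+|\alpha_k|)$. At the end of the range nearest to $y$, the same inequality gives $\|X_k\|\le C\mathcal I$. Together with (15), these bounds yield $S\le C(\mathcal I+1)+O(\sqrt\varepsilon)S$. Hence $S\le C'(\mathcal I+1)$ for large $N$.

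*Step 6: conclusion.* The velocities of $\sigma_e$ at its endpoints differ from $T$ by $O(\sqrt\varepsilon)$. By (2) and (15),

$$I(h,\sigma_e)\le\alpha_{k_e^+}-\alpha_{k_e^-}+O(\sqrt\varepsilon)S\le\varepsilon N_e+O(\sqrt\varepsilon)(\mathcal I+1).$$

Summing over the edges gives $\mathcal I\le\varepsilon N+O(\sqrt\varepsilon)$. For large $N$ this contradicts (9) and (13).

Therefore $s(p_k)\le\ell'$ for all $k\le N$, and (10) yields

$$\frac N{\Delta_f}\min_{k\le N}|df(p_k)|_G^2\ge\frac{(1-\delta)^2N\varepsilon}{\ell+3}\ge\Lambda_0 .\qquad∎$$

Propositions 4.1, 5.1 and 5.3 together prove the main result.

**Theorem 5.4.** Let $\mathcal M$ be a Hadamard manifold of dimension at least three, let $G$ be any smooth Riemannian metric on it, and let $R>0$. Then

$$\chi(R^-)\le\liminf_{N\to\infty}E_N(R)\le\limsup_{N\to\infty}E_N(R)\le\chi(R)+1 .$$

**Remark 5.5.** The lower bound uses only (6) and (7). It therefore also applies when each subproblem is solved to a local minimizer whose value is no larger than the value at $p_k$. For differentiable decompositions it applies to every run.

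**Remark 5.6.** The Hessians of a function in two metrics differ by a term linear in its differential. The functions $f_N$ have a common compact support, and $df_N\to0$ uniformly. Hence they satisfy $\operatorname{Hess}f_N\succeq-(1+o(1))G$ in *every* fixed metric. This allows geometries to be compared on the same objectives.

**Remark 5.7.** If $\mathcal M=\mathbb R^n$ with $n\ge3$ and $G=L\langle\cdot,\cdot\rangle$, then $\chi\equiv1$. Thus no decomposition improves on $h=\frac L2\|\cdot\|^2$ by more than a factor of two in the asymptotic worst case.

## 6 Examples

In this section, a lower bound "for every decomposition" refers to runs obeying (7).

**Example 6.1 (the curvature factor).** Let $n\ge3$ and $G=L\langle\cdot,\cdot\rangle$. Suppose that the sectional curvature is at least $-\kappa$, and that $o$ lies in a totally geodesic hyperbolic plane of curvature $-\kappa$. Then

$$\chi(R)=\zeta:=\sqrt\kappa R\coth(\sqrt\kappa R).$$

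For constant curvature this value appears in [17]; we include the short argument. Hessian comparison for $u=\frac L2d(o,\cdot)^2$ gives $\chi(R)\le\zeta$. Conversely, restrict an admissible $u$ to the plane and average it over the rotations about $o$. The resulting radial function $U$ has $U'(0)=0$ and $U''\ge L$. Its tangential Hessian at radius $R$ is $U'(R)\sqrt\kappa\coth(\sqrt\kappa R)\ge L\zeta$.

By Theorem 5.4, the optimal constant lies in $[\zeta,\zeta+1]$, and a multiple of the squared distance is an essentially optimal second component.

The loss comes from keeping the decomposition fixed. The proximal point step $p_{k+1}\in\operatorname{argmin}\big(f+\frac L2d(p_k,\cdot)^2\big)$ satisfies $|df(p_{k+1})|_G^2\le2\big(f(p_k)-f(p_{k+1})\big)$. It therefore has constant at most $2$ for every $R$.

**Example 6.2 (the Euclidean DCA can be better).** Let $\mathcal M=\mathbb P^m_{++}$, $m\ge2$, with $\langle X,Y\rangle_p=\operatorname{tr}(Xp^{-1}Yp^{-1})$ and $G=L\langle\cdot,\cdot\rangle$. Its curvature is at least $-\frac12$ [7]. The $2\times2$ blocks of determinant one form a totally geodesic plane of curvature $-\frac12$, and $\mathcal M$ is homogeneous. Hence $\chi(R^-)>R/\sqrt2$. For large $N$ and every geodesically convex decomposition of $f=f_N$,

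$$\min_{k\le N}\|\operatorname{grad}f(p_k)\|^2\ge\frac R{\sqrt2}\,\frac{L\Delta_f}N .$$

Now apply the Euclidean DCA to the same $f$, with $h=-2L\log\det$. The Euclidean Hessian of $h$ is $2G$. The Euclidean derivatives $f',f''$ satisfy

$$f''(p)(X,X)=\operatorname{Hess}f(X,X)-\operatorname{tr}\big(f'(p)Xp^{-1}X\big)\ge-\big(L+\|\operatorname{grad}f(p)\|\big)\|X\|^2 .$$

For large $N$ we have $\|\operatorname{grad}f\|\le L$, so $f+h$ is convex in the Euclidean sense. Let $x_i$ be the eigenvalues of $p_k^{-1}p_{k+1}$. Optimality in the subproblem gives

$$\|\operatorname{grad}f(p_{k+1})\|^2=4L^2\sum_i(x_i-1)^2,\qquad f(p_k)-f(p_{k+1})\ge2L\sum_i(x_i-1-\log x_i).$$

The first identity forces $|x_i-1|\le\frac12$, and in that range $x-1-\log x\ge(x-1)^2/3$. Summing over $k$, we find that the Euclidean iterates satisfy

$$\min_{k\le N}\|\operatorname{grad}f(p_k)\|^2\le6\,\frac{L\Delta_f}N ,$$

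in the Riemannian norm and independently of $R$ and $m$.

**Example 6.3 (the Riemannian DCA can be exponentially better).** On $\mathbb R^n$, $n\ge3$, put

$$z_1=x_1,\qquad z_{i+1}=x_{i+1}-x_i^2,\qquad G=\sum_idz_i^2 .$$

For $n=2$ this would be the Rosenbrock metric of [4]. Let $\mathcal M$ carry the *Euclidean* metric, with $o=0$ and $R>2\sqrt n$. We claim that $\chi(R^-)>2^{n-2}/\sqrt n$.

Suppose that $G\preceq u''\preceq\Lambda G$ on $[-2,2]^n$. We use the curve $x_i(t)=2\cos(2^{i-1}t)$, $0\le t\le\pi$, which underlies Nesterov's Chebyshev–Rosenbrock function [12]. Along it $z_2,\dots,z_n$ are constant, so its $G$-length is $4$. Cut it into $2^{n-2}$ arcs at the multiples of $\pi/2^{n-2}$.

The chord $v$ of each arc has $|v_{n-1}|=4$, $v_n=0$ and $\|v\|\le4\sqrt n$. Hence $|v|_G\le20\sqrt n$ throughout the cube. Along the chord, $dz_n(v)^2=64x_{n-1}^2$ has mean $256/3$. The directional derivative $\partial_vu$ thus increases by at least $256/3$ between the endpoints. Computed along the arc, the same increase is at most $20\sqrt n\,\Lambda$ times the $G$-length of the arc. Summing gives $2^{n-2}\cdot256/3\le80\sqrt n\,\Lambda$, which proves the claim.

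For large $N$, the Euclidean DCA on $f=f_N$ therefore satisfies, for every decomposition,

$$\min_{k\le N}|df(p_k)|_G^2\ge\frac{2^{n-2}}{\sqrt n}\,\frac{\Delta_f}N .$$

On the other hand, $(\mathbb R^n,G)$ is a flat Hadamard manifold. By Remark 5.6, $h=\sum_iz_i^2$ gives a decomposition of $f$ on it for large $N$. The resulting DCA is a proximal point method in the coordinates $z$, and it achieves $\min_{k\le N}|df(p_k)|_G^2\le4\Delta_f/N$.

## 7 The choice of the metric

In Examples 6.2 and 6.3 the better geometry is flat. We now show that a flat geometry can always bring $\chi$ close to its least possible value. A generic metric in dimension at least three is not exactly a Hessian metric [3], but uniform approximation suffices here. The proof adapts the corrugation method of Nash and Kuiper [15,18]; see also [10].

**Theorem 7.1.** Let $G$ be a smooth Riemannian metric on $\mathbb R^n$, let $o=0$, and let $R,\delta>0$. There is a compactly supported diffeomorphism $\Phi$ with $\sup\|\Phi-\mathrm{id}\|\le\frac12$ such that the pullback of the Euclidean metric by $\Phi$, which is complete and flat, has $\chi(R)\le1+\delta$.

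*Proof.* Call a metric $H$ *attainable* if it is a uniform limit of tensors $\Phi^*u''$, where the functions $u$ are smooth and the compactly supported diffeomorphisms $\Phi$ tend uniformly to the identity. Note that $\Phi^*u''$ is the Hessian of $u\circ\Phi$ in the pulled-back metric. Let $K$ be the closed Euclidean ball of radius $R+1$. It suffices to find an attainable metric equal to $G$ on $K$.

Let $H_0$ be a constant multiple of the Euclidean metric with $H_0\succ G$ near $K$. It is attainable. Locally, a positive definite tensor is a combination of squares of constant covectors with positive smooth coefficients. Using a cutoff $\xi$ with values in $[0,1]$ and $\xi=1$ on $K$, and a partition of unity by squares, we can write

$$\xi^2(H_0-G)=\sum_{j=1}^Ja_j^2\,d\psi_j^2 ,$$

with smooth compactly supported $a_j\ge0$ and nonzero linear functions $\psi_j$. Subtracting any partial sum from $H_0$ leaves a positive definite tensor. It remains to show that, at each stage, if $H$ is attainable, then so is $H-a^2d\psi^2$.

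Choose $(\Phi,u)$ approximating $H$ closely, and use $y=\Phi(x)$ as coordinates. Then $H'=u''-a^2d\psi^2$ is positive definite. Define a function $b$ and a vector field $Z$ by $u''(Z,\cdot)=b\,d\psi$ and $d\psi(Z)=1$. Then $b>a^2$ and

$$u''=H_\perp+b\,d\psi^2,\qquad H'=H_\perp+(b-a^2)\,d\psi^2,\qquad H_\perp(Z,\cdot)=0 .$$

Choose a smooth $1$-periodic function $\vartheta$ with mean zero and mean square one, whose negative part is so small that

$$w(y,t)=1+\frac{a(y)}{\sqrt{b(y)-a(y)^2}}\,\vartheta(t)$$

is positive. A tall narrow bump minus its mean will do. The functions $w-1$ and $(b-a^2)w^2-b$ have mean zero in $t$. Hence there are smooth $A$ and $Q$, periodic in $t$ and compactly supported in $y$, with

$$\partial_tA=w-1,\qquad\partial_t^2Q=(b-a^2)w^2-b .$$

For large $\omega$, put

$$\Psi(y)=y+\omega^{-1}A(y,\omega\psi(y))\,Z(y),\qquad\tilde u(y)=u(y)+\omega^{-2}Q(y,\omega\psi(y)).$$

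Then $D\Psi=\mathrm{Id}+(w-1)Z\otimes d\psi+O(1/\omega)$ has a uniformly bounded inverse. Since $\Psi$ is the identity outside a compact set, it is a diffeomorphism. Both $\Psi^*H'$ and $\tilde u''$ equal

$$H_\perp+(b-a^2)w^2\,d\psi^2+O(1/\omega).$$

Thus $(\Psi^{-1})^*\tilde u''=H'+O(1/\omega)$, and $(\Psi^{-1}\circ\Phi,\tilde u)$ is the required pair. ∎

Every Hadamard manifold is identified with $\mathbb R^n$ by $\exp_o$. Apply Theorem 7.1 with radius $R+1$, and combine it with Remark 5.6 and Proposition 5.1. It follows that, for every $\delta>0$, the DCA of a suitable flat metric has asymptotic constant at most $2+\delta$ on the hard objectives $f_N$ of the original geometry. This comparison uses the smallness of $df_N$. For objectives with large gradients, A1 itself depends on the metric.

## 8 Conclusion

For smooth objectives satisfying A1 and A2 in dimension at least three, the asymptotic worst case of the DCA under the best decomposition lies between $\chi(R^-)$ and $\chi(R)+1$. The choice of a decomposition thus reduces, in the worst case, to the search for one well conditioned convex function. A change of metric can improve the resulting constant exponentially in the dimension, whereas the natural metric of a negatively curved problem can make it grow with the radius.

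The lower bound does not cover surfaces, where the test polygon cannot in general be made simple. It gives no explicit threshold for $N$, and it does not exclude faster runs based on a nonsmooth decomposition with a specially designed subgradient rule. These points, and the remaining additive gap of one, are left open.
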